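# A Short Analysis of Directed Graph Clustering Using Hermitian Laplacians

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering looks for three cyclically arranged clusters in a digraph by running $k$-means on one eigenvector of the Hermitian Laplacian. Laenen's thesis states that this eigenvector encodes the clusters, and that every cluster is therefore recovered up to a fraction $O(\mathrm{APT}/(\xi-1))$ of its own volume. Here $\xi$ is a spectral gap and APT is the approximation ratio of $k$-means. We give a short, self-contained proof of both statements. One test vector, with values $2$ and $-1\pm i$, shows that the gap forces all three clusters to be large. It then suffices to round each $k$-means centre to the nearest cube root of unity. The proof gives a stronger bound under a weaker hypothesis. We also determine exactly which constants may be used in the original hypothesis $\xi=\Omega(k)$, and prove the theorem for all of them.

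# Chapter 1: Introduction

Clusters in a directed graph (digraph) may be visible only through the directions of its edges. Cucuringu et al. [1] proposed finding them with a Hermitian adjacency matrix, and Laenen [4] analysed this method for $k=3$ clusters without a random graph model. His Structure Theorem [4, Theorem 3.2] says that the bottom eigenvector is close to an indicator vector of the clusters. It leads to the main guarantee [4, Theorem 3.3]: if $\xi=\Omega(k)$, then the output $A_1,A_2,A_3$, suitably numbered, and the optimal clusters $S_1,S_2,S_3$ satisfy

$$\operatorname{vol}(A_j\triangle S_j)=O\!\left(\frac{\mathrm{APT}}{\xi-1}\right)\operatorname{vol}(S_j),\qquad j=1,2,3. \tag{1.1}$$

The difficulty in (1.1) is that the error is measured against each cluster's own volume, however small. The argument in [4] handles this with volume-dependent centres and an imported lemma about permutations of clusters. We show instead that, under the gap assumption, small clusters do not exist. The rest is the triangle inequality.

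The hypothesis needs care. We show that $\xi$ never exceeds $4+2\sqrt3$, so a large constant in $\xi=\Omega(k)$ makes (1.1) vacuous. Our proof does not exploit this. It replaces $1/\xi$, in both hypothesis and conclusion, by a parameter $\varepsilon\leqslant 1/\xi$ that can be arbitrarily small. We also prove exact recovery at $\xi=4+2\sqrt3$, and show that (1.1) is false for every lower threshold. Thus we cover every threshold for which (1.1) is true.

Chapter 2 fixes notation and reviews earlier work. Sections 3.1 and 3.2 contain the proof. Section 3.3 and the appendix treat the threshold, and the proof does not depend on them. The sparsification algorithm of [4] is a separate result that we do not consider.

# Chapter 2: Background

We first recall the matrices and the algorithm, and then describe the analyses closest to ours.

## 2.1 Graphs and Matrices

Let $G=(V,E,w)$ be a digraph with $n\geqslant3$ vertices, positive edge weights and no isolated vertices, in which $(u,v)\in E$ implies $(v,u)\notin E$. The degree $d_u$ is the total weight of the edges entering or leaving $u$. Let $D=\operatorname{diag}(d_u)$ and $\operatorname{vol}(S)=\sum_{u\in S}d_u$. Scaling all weights affects neither the Laplacian below nor (1.1), so **we assume that $\operatorname{vol}(V)=1$**. For $x\in\mathbb C^V$ we write $\|x\|_D^2\triangleq\sum_u d_u|x_u|^2$.

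The Hermitian adjacency matrix has $A_{uv}=i\,w(u,v)=-A_{vu}$ for $(u,v)\in E$, and zeros elsewhere. Hence

$$x^\dagger Ax=2\sum_{(u,v)\in E}w(u,v)\operatorname{Im}(x_u\overline{x_v}). \tag{2.1}$$

The normalised Laplacian $\mathcal L\triangleq I-D^{-1/2}AD^{-1/2}$ has eigenvalues $\lambda_1\leqslant\dots\leqslant\lambda_n$ and orthonormal eigenvectors $f_1,\dots,f_n$. By the Rayleigh principle,

$$1-\lambda_1=\max_{x\neq0}\frac{x^\dagger Ax}{\|x\|_D^2}. \tag{2.2}$$

Since $2\operatorname{Im}(x_u\overline{x_v})\leqslant|x_u|^2+|x_v|^2$, we have $\lambda_1\geqslant0$. Since $\overline{\mathcal L}=2I-\mathcal L$, the spectrum is symmetric about $1$, a known fact [3]. As $A\neq0$ and $n\geqslant3$, this gives $\lambda_1<1$ and $\lambda_2\leqslant1$.

## 2.2 Spectral Clustering

The algorithm maps each vertex $u$ to $F(u)\triangleq f_1(u)/\sqrt{d_u}\in\mathbb C$. It then runs a $k$-means algorithm, with $k=3$, for the objective

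$$\mathrm{COST}(A_1,A_2,A_3)\triangleq\min_{c_1,c_2,c_3\in\mathbb C}\ \sum_{j=1}^3\sum_{u\in A_j}d_u\,|F(u)-c_j|^2 .$$

As in [4, Section 3.2], points are weighted by degree. We assume only that the returned partition costs at most $\mathrm{APT}\geqslant1$ times the minimum.

## 2.3 Related Work

**Guarantees for digraphs.** The analysis in [4] adapts that of Peng et al. [8] for undirected graphs. It defines approximate centres and bounds their distances. It then uses [8, Lemma 4.6] to show that an output which is bad under every permutation has high cost.

That argument has a gap. The proof of [4, Lemma 3.4] divides the indicator vector by $\sqrt{\operatorname{vol}(S_j)}$ on $S_j$, whereas the Structure Theorem it invokes divides by $\sqrt{\operatorname{vol}(V)}$. This mismatch is what produces the factor $\operatorname{vol}(S_j)$ there.

Laenen and Sun [5] follow the same plan for a different matrix and objective. Tyler and Zanetti [9] argue that the results of [5] do not explain the practical performance of spectral clustering, and prove another structure theorem for digraphs. Subtracting $\lambda_1$ in the gap, as we do, is not new: it appears in their analysis, and the inequality goes back to Eckart [2].

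**Guarantees for $k$-means.** Macgregor and Sun [7] simplify the structure theorem of [8] by projecting in both directions, and we borrow this idea. They also send each computed centre to the nearest ideal centre. They assume almost balanced clusters, and turn this map into a permutation by an iterative argument with four cases. Lei and Rinaldo [6, Lemma 5.3] bound the misclassified set by the triangle inequality, assuming that the error is small compared with the smallest cluster.

Our rounding step is a form of these arguments. The new ingredient is Lemma 3.4, which removes the need for any assumption on cluster sizes.

# Chapter 3: Analysis of the Algorithm

Section 3.1 relates the bottom eigenvector to the clusters. Section 3.2 deduces the clustering guarantee, and Section 3.3 discusses the gap assumption.

Throughout, $S_1,S_2,S_3$ is a partition of $V$ into non-empty sets, with indices taken modulo $3$. Its *cyclic flow* is

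$$\mathrm{CF}\triangleq\sum_{j=1}^3\bigl(w(S_j,S_{j+1})-w(S_{j+1},S_j)\bigr),$$

where $w(S,T)$ is the total weight of the edges from $S$ to $T$. The partition is *optimal* if it maximises CF. Our proofs do not need optimality.

## 3.1 Structure Theorem

We will apply the following calculation to two different vectors.

**Lemma 3.1.** *Suppose that $x$ equals $a_j$ on $S_j$, and that $\operatorname{Im}(a_j\overline{a_{j+1}})=s$ for $j=1,2,3$. Then $x^\dagger Ax=2s\cdot\mathrm{CF}$.*

*Proof.* In (2.1), the factor $\operatorname{Im}(x_u\overline{x_v})$ is $s$ for an edge from $S_j$ to $S_{j+1}$. It is $-s$ for an edge from $S_{j+1}$ to $S_j$, and $0$ for an edge inside a cluster. □

Let $\omega=e^{2\pi i/3}$, let $\chi$ equal $\omega^{2-j}$ on $S_j$, and let $h\triangleq D^{1/2}\chi$. Then $\|h\|=1$, and Lemma 3.1 with $s=\sqrt3/2$ gives

$$\mathcal R\triangleq h^\dagger\mathcal Lh=1-\sqrt3\,\mathrm{CF}.$$

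The total edge weight is $1/2$, so $\mathcal R>0$. We define

$$\xi\triangleq\frac{\lambda_2}{\mathcal R},\qquad\qquad \varepsilon\triangleq\frac{\mathcal R-\lambda_1}{\lambda_2-\lambda_1}.$$

For an optimal partition, $\xi$ is the gap of [4, (3.2)]. We assume that $\xi>1$, as bounds involving $1/(\xi-1)$ require. Then $0\leqslant\lambda_1\leqslant\mathcal R<\lambda_2$, and so

$$0\leqslant\varepsilon\leqslant1/\xi<1. \tag{3.1}$$

By (3.1), the next theorem contains both parts of [4, Theorem 3.2], whose bounds are $1/\xi$ and $1/(\xi-1)$.

**Theorem 3.2 (The Structure Theorem).** *Let $\alpha=f_1^\dagger h$. Then*

$$\|h-\alpha f_1\|^2=\|f_1-\overline\alpha h\|^2=1-|\alpha|^2\leqslant\varepsilon .$$

*Proof.* The equalities are Pythagoras' theorem. Expanding $h$ in the eigenbasis gives $\mathcal R-\lambda_1\geqslant(1-|\alpha|^2)(\lambda_2-\lambda_1)$, which is the inequality. □

## 3.2 Analysis of Spectral Clustering

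Let $\xi_0\triangleq(1-\sqrt3/2)^{-1}=4+2\sqrt3\approx7.46$. Our main result is the following.

**Theorem 3.3.** *Fix a constant $t>\xi_0$, for example $t=3k=9$, and let $C_t=4\,(1/\xi_0-1/t)^{-2}$. Suppose that $\xi\geqslant t$, or more generally that $\xi>1$ and $\varepsilon\leqslant1/t$. Then the output $A_1,A_2,A_3$ of spectral clustering can be numbered so that, for $j=1,2,3$,*

$$\operatorname{vol}(A_j\triangle S_j)\leqslant C_t\cdot\mathrm{APT}\cdot\varepsilon\cdot\operatorname{vol}(S_j)\leqslant C_t\cdot\frac{\mathrm{APT}}{\xi-1}\cdot\operatorname{vol}(S_j).$$

**Analysis of the cluster volumes.** The vector $\chi$ places the clusters at the corners of an equilateral triangle, and a small $\varepsilon$ means that it nearly attains the maximum in (2.2). If one cluster were small, then stretching the triangle towards its corner would give a much better vector.

**Lemma 3.4.** *For every $j$, we have $\operatorname{vol}(S_j)\geqslant\frac{2}{\sqrt3}\,(1/\xi_0-\varepsilon)$.*

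*Proof.* Let $x$ take the values $2$, $-1-i$, $-1+i$ on $S_j$, $S_{j+1}$, $S_{j+2}$ respectively. Lemma 3.1 applies with $s=2$, so $x^\dagger Ax=4\,\mathrm{CF}$. Also $\|x\|_D^2=2(1+\operatorname{vol}(S_j))$. Therefore (2.2) gives

$$2\,\mathrm{CF}\leqslant(1-\lambda_1)\bigl(1+\operatorname{vol}(S_j)\bigr).$$

On the other hand, since $\lambda_2\leqslant1$,

$$\sqrt3\,\mathrm{CF}=1-\mathcal R=(1-\lambda_1)-\varepsilon(\lambda_2-\lambda_1)\geqslant(1-\lambda_1)(1-\varepsilon).$$

As $\lambda_1<1$, these combine to give $1-\varepsilon\leqslant\frac{\sqrt3}{2}(1+\operatorname{vol}(S_j))$, which is the claim. □

**Approximation guarantee.** It remains to round the centres found by $k$-means.

*Proof of Theorem 3.3.* Let $Y=\alpha F$. By Theorem 3.2, we have $\alpha\neq0$ and $\|\chi-Y\|_D^2\leqslant\varepsilon$. Replacing $F$ by $Y$ multiplies every cost by $|\alpha|^2$, so the output is also APT-approximate for $Y$. Since $\chi$ takes only three values, the minimum cost for $Y$ is at most $\varepsilon$. Hence there is a vector $Z$, constant on each output part, with $\|Y-Z\|_D^2\leqslant\mathrm{APT}\cdot\varepsilon$.

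On each output part, replace the value of $Z$ by a nearest cube root of unity, and call the resulting vector $\psi$. At every vertex $|Z_u-\psi_u|\leqslant|Z_u-\chi_u|$, and so $|\chi_u-\psi_u|\leqslant2|\chi_u-Z_u|$. Let $B=\{u:\psi_u\neq\chi_u\}$. Distinct cube roots of unity are $\sqrt3$ apart, so

$$3\operatorname{vol}(B)=\|\chi-\psi\|_D^2\leqslant4\bigl(\|\chi-Y\|_D+\|Y-Z\|_D\bigr)^2\leqslant16\,\mathrm{APT}\cdot\varepsilon. \tag{3.2}$$

Let $p=\min_j\operatorname{vol}(S_j)$. If $\psi$ takes all three values, number the parts so that $\psi=\omega^{2-j}$ on $A_j$. Then $A_j\triangle S_j\subseteq B$. Otherwise $B$ contains a whole cluster, so every numbering has $\operatorname{vol}(A_j\triangle S_j)\leqslant1\leqslant\operatorname{vol}(B)/p$. In both cases,

$$\frac{\operatorname{vol}(A_j\triangle S_j)}{\operatorname{vol}(S_j)}\leqslant\frac{\operatorname{vol}(B)}{p^2}\leqslant\frac{16\,\mathrm{APT}\cdot\varepsilon}{3p^2}.$$

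Lemma 3.4 gives $3p^2\geqslant4(1/\xi_0-1/t)^2$, which proves the first inequality of the theorem. The second follows from (3.1). □

## 3.3 Further Discussion

The constant in $\xi=\Omega(k)$ is left unspecified in [4]. The next proposition, proved in Appendix A, settles the thresholds that Theorem 3.3 does not cover.

**Proposition 3.5.**

1. *We always have $\xi\leqslant\xi_0$. If $\xi=\xi_0$, then spectral clustering returns exactly $S_1,S_2,S_3$.*
2. *For every $1<t<\xi_0$ and every $C>0$, there is a weighted digraph on four vertices whose optimal partition has $\xi\geqslant t$, but for which every part $A_j$ of an optimal $k$-means solution satisfies $\operatorname{vol}(A_j\triangle S_3)>C\operatorname{vol}(S_3)$. The optimal partition is unique up to cyclic renumbering.*

Consequently, the hypothesis $\xi\geqslant t$ implies (1.1) if and only if $t\geqslant\xi_0$.

The parameter $\varepsilon$ has no such restriction. Take three sets of equal size, with a unit edge from every vertex of $S_j$ to every vertex of $S_{j+1}$. Then $\lambda_1=\mathcal R=1-\sqrt3/2$ and $\lambda_2=1$, so $\varepsilon=0$. By continuity, Theorem 3.3 applies to all sufficiently small perturbations of this digraph, with an error bound that tends to zero.

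The difference also shows in the experiment of [4, Table 3.1] with $q=1$. There the planted partition has $\mathcal R=1-\sqrt3\cdot30000/89700\approx0.4207$. The reported values $\lambda_1=0.42$ and $\lambda_2=0.92$ give $1/\xi\approx0.46$, but $\varepsilon<0.012$ even after allowing for rounding.

# Chapter 4: Concluding Remarks

The guarantee for three cyclic clusters follows from evaluating one quadratic form on two triangles. The equilateral triangle locates the bottom eigenvector, and the stretched triangle shows that no cluster is small. After that, the $k$-means step needs only (3.2). Our volume bound uses the symmetry of the spectrum, through $\lambda_2\leqslant1$. It would be interesting to find its analogue for longer cycles and other Hermitian matrices.

# Appendix A: Omitted Proofs of Section 3.3

Both parts of Proposition 3.5 use the following observation.

**Lemma A.1.** *If $A$ has rank $2$, then $F(u)=F(v)$ if and only if rows $u$ and $v$ of $D^{-1}A$ are equal.*

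*Proof.* The vectors $F$ and $\overline F$ are eigenvectors of $D^{-1}A$ with the non-zero eigenvalues $\pm(1-\lambda_1)$, so they form a basis of its column space. Rows $u$ and $v$ are equal exactly when every vector in that space has equal entries at $u$ and $v$. □

## A.1 Proof of Statement 1 of Proposition 3.5

Since $\lambda_2\leqslant1$ and $\mathrm{CF}\leqslant1/2$, we have $\xi\leqslant\xi_0$. Suppose that equality holds. Then $\mathrm{CF}=1/2$, so every edge goes from some $S_j$ to $S_{j+1}$. Also $\lambda_2=1$, so $A$ has rank $2$ by the symmetry of the spectrum. The real skew-symmetric matrix $K=-iA$ can therefore be written as $K_{uv}=\det(y_u,y_v)$ with vectors $y_u\in\mathbb R^2$. These are non-zero because no vertex is isolated.

For $u\in S_j$, row $u$ of $D^{-1}K$ has $\ell_1$-norm $1$. It is zero on $S_j$, non-negative on $S_{j+1}$, and non-positive on $S_{j+2}$. No non-zero row has this sign pattern for two different values of $j$, so vertices in different clusters have different rows.

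If $u$ and $v$ lie in the same cluster, then $K_{uv}=0$. Thus $y_u$ and $y_v$ are parallel, and the two rows are proportional. They have the same norm and sign pattern, so they are equal.

By Lemma A.1, $F$ takes three distinct values, one on each cluster. Hence $S_1,S_2,S_3$ is the only partition of cost zero, and every APT-approximate algorithm returns it. □

## A.2 Proof of Statement 2 of Proposition 3.5

In this proof we do not rescale the weights, so $\mathcal R=1-\sqrt3\,\mathrm{CF}/\operatorname{vol}(V)$. Take vertices $a,b,c,r$ and the following edges:

- $(a,c)$ and $(b,c)$, each of weight $1$;
- $(a,b)$, of weight $\delta$;
- $(c,r)$ and $(r,a)$, each of weight $\eta$.

Fix $\delta\in(0,1/2)$ so small that $\bigl(1-\sqrt3/(2+\delta)\bigr)^{-1}>t$, and let $\eta\in(0,1/4)$ tend to $0$.

The partition $S_1=\{a,b\}$, $S_2=\{c\}$, $S_3=\{r\}$ has $\mathrm{CF}=2+2\eta$. Up to cyclic renumbering, it is the only partition into non-empty sets in which both unit edges go forward. Every other partition has $\mathrm{CF}\leqslant1+\delta+2\eta<2$, so this one is optimal.

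Let $N$ be the normalised Hermitian adjacency matrix of the triangle on $a,b,c$. By the symmetry of the spectrum, its eigenvalues are $\mu,0,-\mu$ for some $\mu>0$. As $\eta\to0$, the matrix $D^{-1/2}AD^{-1/2}$ tends to $N\oplus0$. Hence $\lambda_2\to1$ and

$$\xi\to\bigl(1-\sqrt3/(2+\delta)\bigr)^{-1}>t .$$

The eigenvalue $\mu$ of $N\oplus0$ is simple. So, with a suitable choice of phase, $f_1(r)\to0$ and $F(a),F(b),F(c)$ tend to the spectral embedding of the triangle. These three limits are distinct by Lemma A.1, because $A_{uu}=0\neq A_{vu}$ for any two vertices $u\neq v$ of the triangle.

It follows that every partition which puts two of $a,b,c$ together has cost bounded away from zero. In contrast,

$$\mathrm{COST}(\{a\},\{b\},\{c,r\})\leqslant d_r|F(r)-F(c)|^2=\bigl|f_1(r)-\sqrt{2\eta}\,F(c)\bigr|^2\to0 .$$

For small $\eta$, every part $A_j$ of an optimal $k$-means solution therefore contains one of $a,b,c$. Thus $\operatorname{vol}(A_j\triangle S_3)\geqslant1$, while $\operatorname{vol}(S_3)=2\eta\to0$. □
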